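\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{feature}{Desired Feature}
\newtheorem{requirement}{Requirement}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Local Information-Based Guidance that Stops a Finite Swarm of Unknown Size, and the Limits of Its Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies swarm distribution guidance for $N$ memoryless agents that do not know $N$ and observe only the exact populations of nearby bins. For any fixed connected bin graph and any positive desired distribution $\Theta$, we give design requirements under which the actual swarm almost surely stops in finite time, with relative error below $3/(N\Theta_{\min})$ in every bin. For infinitely many $N$, no allocation improves this bound by more than a factor of $12$. One implementation stops in expected time logarithmic in $N$, and it has an asynchronous version.

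We also study the smallest absolute error attainable for all sufficiently large $N$. If the desired densities differ by a factor of at most $\kappa$, an error of $74\sqrt{\kappa}$ agents per bin is attainable on every graph. This order is necessary on paths when only adjacent bins are sensed. For each graph and each sensing radius $r\ge1$ below half its diameter, the worst-case optimum is $\kappa^{1/s+o(1)}$, where $s$ is the vertex connectivity of the $2r$-th power of the graph. The lower bounds hold even if the agents share a clock.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper is concerned with the \emph{swarm distribution guidance problem}. Many identical agents must spread over a set of bins in prescribed proportions $\Theta$, each choosing its next bin at random and independently of the others. Agents may be lost or added, so a policy should not depend on their number $N$. Motion is costly, so the agents should eventually stop.

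\emph{Open-loop-type} methods use a fixed Markov matrix with stationary distribution $\Theta$ \cite{AB15}. The agents never stop, and the bin populations fluctuate on the scale $\sqrt N$. \emph{Closed-loop-type} methods reduce this motion by feedback. Bandyopadhyay et al.\ \cite{BCH} use an estimate of the global distribution. The decentralised laws of \cite{BEB,UUA} stabilise the mean-field density, exponentially fast in \cite{UUA}. They take normalised densities as input, and obtaining these from head counts requires $N$.

Our starting point is the framework of Jang, Shin and Tsourdos \cite{JST}, which needs only the populations of nearby bins. Its main result \cite[Theorem 1]{JST} states that each agent's probability vector tends to $\Theta$. This does not make the actual distribution converge, and under the conditions used in its proof a finite swarm never stops (Remark \ref{rem:source}).

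The closest finite-population results that we know come from load balancing. The protocols of \cite{BHS,AdB} are local, memoryless and independent of $N$, and they do stop. However, they stop at any Nash equilibrium, where equally weighted bins may differ in population by the diameter of the graph. Matching-based protocols reach constant discrepancy for uniform targets \cite{SS,BEF}, but their transfers are coordinated and surplus tokens keep moving. The silent algorithms of \cite{Sudo} use memory and a known target load.

This paper shows that local head counts suffice both to stop the swarm and to make it accurate. Let $\kappa$ bound the ratio of the largest to the smallest desired density. On a fixed connected graph $G$, with exact counts, we prove the following.
\begin{enumerate}
\item Under four design requirements, a swarm of any size stops almost surely with relative error below $3/(N\Theta_{\min})$ (Theorem \ref{thm:main}). For uniform $\Theta$, the final populations differ by at most two on every graph.
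\item One such policy has expected stopping time logarithmic in $N$ and polynomial in $\kappa$ and the number of bins (Theorem \ref{thm:fast}). It keeps its accuracy under any asynchronous schedule in which each link is available infinitely often (Theorem \ref{thm:async}).
\item For all sufficiently large $N$, a synchronous policy stops within $74\sqrt\kappa$ agents of the target in every bin. For sensing radius $r\ge1$ and diameter above $2r$, the best worst-case error of memoryless policies is $\kappa^{1/s+o(1)}$, where $s$ is the vertex connectivity of $G^{2r}$ (Theorem \ref{thm:upper} and Corollary \ref{cor:exp}). These policies also stop in expected time $O(\ln N)$, but we have no polynomial bound on the additive constant.
\end{enumerate}

Several tools are borrowed. Our potential is of Rosenthal's type \cite{Ros}, and its two-phase analysis follows \cite{BHS,AdB}. The link between algorithms that stop and locally checkable certificates comes from distributed computing \cite{DGS,KKP,BFP}, as do splicing arguments for lower bounds \cite{GS}. Here there are no registers, so a certificate must be stored in the very populations whose accuracy it certifies. The quadratic form in the Appendix is due to Vrana and Christandl \cite{VC} and rests on \cite{LSS}. We combine it with a digit expansion in the manner of Behrend \cite{Beh}, whose construction was applied to equality testing on graphs in \cite{AES}.

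Section \ref{sec:pre} sets out the model, and Section \ref{sec:frame} presents and analyses the framework. Section \ref{sec:impl} gives three implementations. Section \ref{sec:async} treats asynchrony, Section \ref{sec:limits} proves the lower bounds, and Section \ref{sec:concl} concludes.

\subsection*{Notations}
An \emph{arc} $(i,l)$ is an ordered pair of adjacent bins. The graph $G^{2r}$ joins distinct bins at distance at most $2r$ in $G$. We write $x_+=\max(x,0)$ and $\ln^+x=\ln\max(x,1)$. The letter $C$ denotes constants that may change from line to line and never depend on $N$. Other symbols are in Table \ref{tab}.

\begin{table}[h]
\renewcommand{\arraystretch}{1.25}
\caption{Nomenclature}\label{tab}
\centering
\begin{tabular}{p{0.5in}p{2.6in}}
\hline
Symbol & Description\\
\hline\hline
$m$, $N$ & Numbers of bins and of agents\\
$\Delta$, $D$ & Maximum degree and diameter of $G$\\
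$d_i$ & Distance from bin $1$ to bin $i$\\
$\mathcal N_r(i)$ & Bins within distance $r$ of bin $i$, including $i$\\
$\theta_i$ & Weight of bin $i$, $\theta_i=\Theta_i/\Theta_{\min}\in[1,\kappa]$\\
$W$ & Total weight, $W=\sum_i\theta_i=1/\Theta_{\min}\le m\kappa$\\
$n_i$, $y_i$ & Population and load of bin $i$, $y_i=n_i/\theta_i$\\
$t$ & Weighted mean load, $t=N/W=N\Theta_{\min}$\\
$\delta_{il}$ & Load difference $y_i-y_l$\\
$V$ & Imbalance $\sum_i\theta_i(y_i-t)^2$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

\subsection{Definitions}

\begin{definition}[Bins and desired distribution]
The bins $1,\dots,m$, with $m\ge2$, are the vertices of a fixed connected undirected graph $G$. The desired distribution $\Theta$ is a positive probability vector with $\Theta_{\max}\le\kappa\Theta_{\min}$. The bins are numbered so that $\Theta_1=\Theta_{\max}$.
\end{definition}

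\begin{definition}[Configuration and error]
A \emph{configuration} of size $N\ge1$ is a vector $n\in\mathbb Z_{\ge0}^m$ with sum $N$. Its swarm distribution is $\mu=n/N$, and its \emph{error} is
\[
\err(n)=\max_i|n_i-N\Theta_i|.
\]
The \emph{relative error} of bin $i$ is $|\mu_i/\Theta_i-1|=|y_i-t|/t$.
\end{definition}

\begin{definition}[Decisions and settling]
Given the history up to time $k$, the agents move independently. Agent $j$ goes from bin $i$ to bin $l$ with probability $M^j_k[i,l]$, which vanishes unless the bins are equal or adjacent. The swarm \emph{settles} if no agent moves from some finite time onwards. The first such time is the \emph{settling time} $T$.
\end{definition}

\begin{definition}[Local policy]
For $r\ge1$, the \emph{view} of bin $i$ is the restriction of $n$ to $\mathcal N_r(i)$. In a \emph{radius-$r$ policy}, all agents in bin $i$ use the same row $M_k[i,\cdot]$, which is a function of $k$, $i$ and the current view. The policy is \emph{time-invariant} if it does not depend on $k$.
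\end{definition}

\begin{assumption}[Available information]
As in the analysis of \cite{JST}, agents know $G$, $\Theta$ and their current bin, and their local counts are exact. They have no memory and are not told $N$.
\end{assumption}

\begin{definition}[Accuracy]\label{def:acc}
A policy has \emph{accuracy} $E$ if there is an $N_0$ with the following property. From every initial time and every configuration of size at least $N_0$, the swarm almost surely settles with error at most $E$. Let $E^\star(G,r,\kappa)$ be the supremum, over all $\Theta$ with $\Theta_{\max}\le\kappa\Theta_{\min}$, of the infimum of the accuracies of radius-$r$ policies.
\end{definition}

\subsection{Problem Statement}

We seek finite-swarm versions of the three features in \cite{JST}.

\begin{feature}
The actual swarm distribution ends within $O(1/N)$ of $\Theta$, from every initial configuration.
\end{feature}

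\begin{feature}
The swarm settles almost surely.
\end{feature}

\begin{feature}
Each agent uses only the view of its bin.
\end{feature}

\begin{remark}[Relation to the earlier theorem]\label{rem:source}
In \cite{JST}, the primary matrices preserve $\Theta$ and are positive on the diagonal and on all arcs. The proof of \cite[Theorem 1]{JST} also uses a lower bound $\gamma>0$ on the positive transition probabilities that is uniform in time. Some such condition is needed. With two equally weighted bins and switching probabilities $4^{-k-1}$, $k\ge0$, an agent ever leaves its bin with probability at most $1/3$.

If the uniform bound holds, then any $D$ steps gather the whole swarm in bin $1$ with conditional probability at least $\gamma^{ND}$. This almost surely happens infinitely often, so the first two features fail. None of our proofs relies on that theorem.
\end{remark}

\section{A Settling Framework using Local Information}\label{sec:frame}

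\subsection{Fundamental Idea}

Agents are indivisible, so a policy that stops must tolerate small differences between adjacent loads. The danger is that these differences add up along a path. We prevent this by breaking ties towards bin $1$ at even load levels and away from it at odd levels. Moving outwards from bin $1$, a resting swarm can then neither climb past an even level nor descend past an odd one.

For an integer $h\ge0$, define its \emph{level} and \emph{price} in bin $i$ by
\begin{equation}\label{eq:price}
\ell_i(h)=\lceil h/\theta_i\rceil,\qquad
\phi_i(h)=\ell_i(h)+(-1)^{\ell_i(h)}\frac{d_i}{4D}.
\end{equation}
The \emph{local-feedback gain} of an arc is
\begin{equation}\label{eq:gain}
g_{il}=\phi_i(n_i)-\phi_l(n_l+1).
\end{equation}
The arc is \emph{open} if $g_{il}>0$, and \emph{closed} otherwise. An open arc has $g_{il}\ge1/(4D)$, and arcs leaving an empty bin are closed.

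Since $\theta_i\ge1$, one extra agent raises the level by at most one. The last term in (\ref{eq:price}) has modulus at most $1/4$, so the price increases with the level. Hence, for integers $h,a\ge0$,
\begin{gather}
-\tfrac14\le\phi_i(h)-h/\theta_i\le\tfrac54,\label{eq:p1}\\
0\le\phi_i(h+a)-\phi_i(h)\le\min\{\tfrac32a,\ \tfrac32+a/\theta_i\},\label{eq:p2}\\
g_{il}\ge\delta_{il}-\tfrac52.\label{eq:p3}
\end{gather}

\subsection{Design Requirements}

The matrices may depend on the agent and on the history. We ask that the following hold for all $j$ and $k$, with a constant $\gamma>0$ that may depend on $N$.

\begin{requirement}\label{r1}
$M^j_k$ is row-stochastic and respects $G$.
\end{requirement}
\begin{requirement}\label{r2}
$M^j_k[i,i]\ge\gamma$ for every bin $i$.
\end{requirement}
\begin{requirement}\label{r3}
$M^j_k[i,l]\ge\gamma$ for every open arc $(i,l)$.
\end{requirement}
\begin{requirement}\label{r4}
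$M^j_k=I$ when no arc is open.
\end{requirement}

Algorithm \ref{alg} shows how to meet Requirement \ref{r4} locally. Section \ref{sec:impl} gives two choices for its last line.

\begin{algorithm}
\caption{One step of an agent in bin $i$}\label{alg}
\begin{algorithmic}[1]
\State Count the agents in each bin of $\mathcal N_1(i)$;
\State Evaluate $g_{il}$ and $g_{li}$ for every neighbour $l$;
\State If all these arcs are closed, stay;
\State Otherwise, draw the next bin from $M^j_k[i,\cdot]$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Under Requirements \ref{r1}--\ref{r4}, for every $N\ge1$ and every initial configuration, the swarm settles almost surely. Its final distribution satisfies
\begin{equation}\label{eq:rel}
\max_i\Big|\frac{\mu_i}{\Theta_i}-1\Big|<\frac{3}{N\Theta_{\min}}.
\end{equation}
If $\Theta$ is uniform, the final populations differ by at most two.
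\end{theorem}

The key step is a local-to-global lemma. It plays the role of \cite[Theorem 2]{JST}, but does not require exact local balance.

\begin{lemma}\label{lem:levels}
Suppose that both arcs of every edge of a shortest-path tree rooted at bin $1$ are closed. Then there is an integer $a$ such that every level $\ell_i(n_i)$ lies in $\{a-1,a,a+1\}$. In particular, (\ref{eq:rel}) holds.
\end{lemma}

\begin{proof}
Let $a$ be the even member of $\{\ell_1(n_1),\ell_1(n_1)+1\}$. The claim holds at the root. Suppose that it holds at $i$, and let $l$ be a child of $i$, so that $d_l=d_i+1$.

We have $\ell_i(n_i+1)\le a+2$. If $\ell_l(n_l)\ge a+2$, then
\[
\phi_l(n_l)\ge a+2+\frac{d_l}{4D}>a+2+\frac{d_i}{4D}\ge\phi_i(n_i+1),
\]
and $(l,i)$ would be open. If $\ell_l(n_l)\le a-2$, then $\ell_l(n_l+1)\le a-1$. Hence
\[
\phi_l(n_l+1)\le a-1-\frac{d_l}{4D}<a-1-\frac{d_i}{4D}\le\phi_i(n_i),
\]
and $(i,l)$ would be open. The claim follows by induction.

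All loads therefore lie in $(a-2,a+1]$, and so does their weighted mean $t$. Thus $|y_i-t|<3$, which is (\ref{eq:rel}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let
\[
\Phi(n)=\sum_i\sum_{h=1}^{n_i}\phi_i(h).
\]
Moving one agent along an open arc $(i,l)$ lowers $\Phi$ by $g_{il}>0$. If there are $J$ configurations of size $N$, then fewer than $J$ such moves lead to a configuration without open arcs.

By Requirements \ref{r2} and \ref{r3}, each of these moves occurs, with all other agents staying, with conditional probability at least $\gamma^N$. By Requirement \ref{r4}, the swarm therefore settles within any $J$ steps with conditional probability at least $\gamma^{NJ}$, at a configuration without open arcs. This happens eventually with probability one, and Lemma \ref{lem:levels} applies. For uniform $\Theta$, the levels are the populations.
\end{proof}

\begin{remark}[Optimality of the relative error]
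Since $\Theta_{\min}\le1/2$, the sequence $N\Theta_{\min}$ meets every interval $[h+\frac14,h+\frac34]$ with $h\in\mathbb Z_{\ge0}$. For these $N$, every configuration has relative error at least $1/(4N\Theta_{\min})$ in the lightest bin. Even a central controller cannot then improve (\ref{eq:rel}) by more than a factor of $12$.
\end{remark}

\section{Implementation Examples}\label{sec:impl}

\subsection{Example I: A Reversible Policy}

Choose symmetric factors $\omega_{il}\in(0,1]$, for instance decreasing in the travelling expense. Let $\chi_{il}=1$ if $(i,l)$ or $(l,i)$ is open, and $\chi_{il}=0$ otherwise. For adjacent bins, set
\[
M[i,l]=\Theta_l\,\omega_{il}\,\chi_{il},
\]
and put the remaining probability, which is at least $\Theta_i$, on the diagonal. This is the $\Theta$-reversible matrix of \cite[Example I]{JST} with its gain replaced by $\chi_{il}$. It meets Requirements \ref{r1}--\ref{r4}, so this change of gain already yields Theorem \ref{thm:main}.

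\subsection{Example II: Settling in Logarithmic Time}

On each edge let $c_{il}=\min(\theta_i,\theta_l)/\Delta$. Then $c_{il}\ge1/\Delta$ and $\sum_lc_{il}\le\theta_i$. Let $\lambda\in(0,2]$ be the spectral gap of the Metropolis chain with off-diagonal entries $c_{il}/\theta_i$, so that
\begin{equation}\label{eq:gap}
\sum_{\{i,l\}}c_{il}\delta_{il}^2\ge\lambda V.
\end{equation}
Cauchy--Schwarz along a shortest path between the extreme loads gives $1/\lambda\le W\Delta D$.

We specify a policy by its expected flows $f_{il}=n_iM[i,l]$:
\begin{equation}\label{eq:fast}
f_{il}=\begin{cases}
c_{il}\delta_{il}/8&\text{if }\delta_{il}\ge11,\\
(g_{il})_+/(5\Delta)&\text{otherwise.}
\end{cases}
\end{equation}
Since $\delta_{il}\le y_i$ and $g_{il}\le n_i$, an agent leaves with probability at most $\frac18+\frac15<\frac12$. By (\ref{eq:p3}), the flow is positive exactly on the open arcs.

\begin{theorem}\label{thm:fast}
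Under the time-invariant radius-$1$ policy (\ref{eq:fast}), a swarm of any size $N$ settles from any configuration, satisfies (\ref{eq:rel}), and has
\begin{equation}\label{eq:time}
\Ex T\le\frac{128\ln N+23000\,W\Delta D^2}{\lambda}.
\end{equation}
\end{theorem}

For the proof, we shift $\Phi$ by a constant depending on $N$:
\[
U(n)=2W+\sum_i\int_{t\theta_i}^{n_i}\phi_i(\lceil x\rceil)\,dx.
\]
The \emph{drift} is the conditional expected change of $U$ in one step. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:drift}
We have $V/4\le U\le V+4W\le N^2+4W$. Suppose that all agents use the same matrix. Let $\mathcal S$ be a set of arcs on which $\delta_{il}\ge11$ and $f_{il}=c_{il}\delta_{il}/8$. Then the drift is at most
\begin{equation}\label{eq:drift}
-\frac1{32}\sum_{(i,l)\in\mathcal S}c_{il}\delta_{il}^2
-\sum_{(i,l)\notin\mathcal S}\Big(f_{il}g_{il}-\frac52\Delta f_{il}^2\Big).
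\end{equation}
\end{lemma}

\begin{lemma}\label{lem:hit}
Suppose that the drift is at most $-aU$ whenever $U\ge U^*$, where $0<a<1$ and $U^*>0$. From the initial value $U_0$, the expected time to reach $U<U^*$ is at most $1+(1+\ln^+(U_0/U^*))/a$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Let $\mathcal S$ consist of all arcs with $\delta_{il}\ge11$. Each contributes at most $-121/(32\Delta)$ to (\ref{eq:drift}). Any other open arc contributes $-g_{il}^2/(10\Delta)$, and closed arcs contribute zero. Hence every open arc contributes at most $-\eta$, where $\eta=1/(160\Delta D^2)$.

The $c_{il}$ sum to at most $W/2$ over the edges. By (\ref{eq:gap}),
\begin{equation}\label{eq:steep}
\sum_{(i,l)\in\mathcal S}c_{il}\delta_{il}^2\ge\lambda V-61W\ge\lambda U-69W.
\end{equation}
The drift is thus at most $-\lambda U/64$ when $U\ge U^*:=138W/\lambda$. Since $U_0/U^*\le N^2$, Lemma \ref{lem:hit} shows that $U<U^*$ is reached in expected time at most $(128\ln N+66)/\lambda$.

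From then on, $U$ remains non-negative and has drift at most $-\eta$ while some arc is open. By optional stopping, all arcs are closed after a further expected time of at most $U^*/\eta=22080\,W\Delta D^2/\lambda$. Adding the two bounds gives (\ref{eq:time}), and Lemma \ref{lem:levels} gives (\ref{eq:rel}).
\end{proof}

\begin{remark}
For uniform weights, the second term of (\ref{eq:time}) exceeds the corresponding term in \cite[Theorem 1.2]{AdB} by a factor of order $D^2$. In return, the final discrepancy is at most $2$ instead of $D$. Unlike that theorem, ours does not need commensurable weights.
\end{remark}

\subsection{Example III: Minimising the Residual Error}

Theorem \ref{thm:main} gives accuracy $3\kappa$. The difficulty in doing better is that light bins may have to relay the load between heavy bins, and the size of a light population measures that load only coarsely. We now let each population carry further information in its remainder modulo a suitable integer.

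\begin{theorem}\label{thm:upper}
For every $G$ and $\Theta$ there are time-invariant policies with the following accuracies.
\begin{enumerate}
\item[(a)] With radius $1$, accuracy $74\sqrt\kappa$.
\item[(b)] With radius $r$, if $D>2r$ and $\kappa\ge2$, accuracy $\kappa^{1/s}e^{C\sqrt{\ln\kappa}}$. Here $s$ is the vertex connectivity of $G^{2r}$, and $C$ depends only on $G$ and $r$.
\end{enumerate}
Both satisfy $\Ex T\le128\lambda^{-1}\ln N+C'$ for $N\ge N_0$, where $C'$ and $N_0$ depend on $G$, $r$, $\Theta$ and $\kappa$.
\end{theorem}

We first reduce the theorem to a static problem.

\begin{definition}[Certificate]
A radius-$r$ \emph{certificate} specifies the views that each bin \emph{accepts}. A configuration is \emph{certified} if all bins accept. The certificate has error $E$ if
\begin{enumerate}
\item[(C1)] certified configurations of all sufficiently large sizes exist, and
\item[(C2)] every certified configuration has error at most $E$.
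\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:compile}
A radius-$r$ certificate of error $E$ yields a time-invariant radius-$r$ policy of accuracy $3E+2$. For large $N$ it satisfies $\Ex T\le128\lambda^{-1}\ln N+C$.
\end{lemma}

\begin{proof}
\emph{Step 1: reserving a residue.} Define a new certificate as follows. A view is accepted if its populations have the form $n_i=3a_i+e_i$ and the corresponding view of $a$ was accepted. Here $e_1,e_2\in\{0,1\}$ and $e_i=0$ for $i>2$. Condition (C1) persists. Since
\[
n_i-N\Theta_i=3\Big(a_i-\Theta_i\sum_la_l\Big)+e_i-(e_1+e_2)\Theta_i,
\]
(C2) holds with $E'=3E+2$. Discard all views that occur in no certified configuration. A bin $i$ now rejects whenever it sees a population congruent to $2$ modulo $3$, or has a neighbour $l$ with $\delta_{il}>2E'$.

\emph{Step 2: the policy.} Put $\delta_0=2E'+11$. Agents in accepting bins stay. A non-empty rejecting bin uses $f_{il}=c_{il}\delta_{il}/8$ if $\delta_{il}\ge\delta_0$, and $f_{il}=1/(5\Delta)$ otherwise. All its outgoing flows are at least $1/(5\Delta)$, and each of its agents leaves with probability below $1/2$.

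Apply Lemma \ref{lem:drift} to the set of all arcs with $\delta_{il}\ge\delta_0$. By (\ref{eq:p3}), (\ref{eq:gap}) and $|\delta_{il}|\le2\sqrt V$, the drift is at most
\[
-\lambda V/32+C(1+\sqrt V).
\]
It is therefore bounded above by a constant. It is also at most $-\lambda U/64$ when $U\ge U^*$, for some $U^*\ge5W$ independent of $N$.

\emph{Step 3: a short route to a certified configuration.} Let $N$ be large, let $n$ be uncertified with $U(n)<U^*$, and let $n^*$ be certified and of the same size. Let $\beta_i$ be the largest integer congruent to $2$ modulo $3$ with $\beta_i\le\min(n_i,n_i^*)$. Call the agents in excess of $\beta_i$ \emph{spare}. Both configurations have bounded error, so the total number $K$ of spare agents is bounded independently of $N$.

Call a bin \emph{bare} if it has no spare agents. Every neighbour of a bare bin rejects. We describe a route from $n$ to $n^*$ on which only spare agents move, and only out of rejecting bins.

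Some bin $o$ rejects $n$. It sends its spare agents to a neighbour and becomes bare. Root a spanning tree at $o$. We claim that any bare bin $v$ can collect all the spare agents of its subtree by moves within that subtree. This is trivial for a leaf. Otherwise, proceed as follows.
\begin{itemize}
\item The children of $v$ reject. They send all their spare agents to $v$ in one step, and become bare.
\item By induction, each child collects the spare agents remaining in its own subtree.
\item A child that is a leaf now has no spare agents. Any other child has a bare child, so it rejects. In one more step these bins send their spare agents to $v$.
\end{itemize}
Thus all spare agents reach $o$, and every other bin is bare.

Bin $o$ now rejects. In one step, it sends to each child the number of spare agents that $n^*$ has in that child's subtree. Each non-leaf child still has bare children, so it can do the same, and so on down the tree. The route ends at $n^*$ after at most $4m$ steps in total.

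\emph{Step 4: probability of the route.} Along the route all $\delta_{il}$ are bounded, and hence so are the total flows $f_i=\sum_lf_{il}$. Also $n_i>2K$ for large $N$. Suppose that a rejecting bin $i$ must send $h_l$ agents to each neighbour $l$, with $h=\sum_lh_l\le K$. The probability of this is
\[
\frac{n_i!}{(n_i-h)!}\Big(1-\frac{f_i}{n_i}\Big)^{n_i-h}\prod_l\frac{(f_{il}/n_i)^{h_l}}{h_l!}
\ge\frac{e^{-2f_i}}{K!\,(10\Delta)^{K}}.
\]
The whole route therefore has probability at least some $\pi>0$ independent of $N$ and $n$.

Call the $4m$ steps after a visit to $\{U<U^*\}$ an \emph{attempt}, and take successive attempts to be disjoint. By Lemma \ref{lem:hit}, the first starts after expected time at most $(128\ln N+66)/\lambda$. At the end of an attempt, the conditional expectation of $U$ is at most $U^*+4mC$. By Lemma \ref{lem:hit} and $\ln^+x\le x$, the conditional expected time between the starts of consecutive attempts is bounded. Each attempt ends in a certified configuration with conditional probability at least $\pi$, and such configurations are absorbing. Summing a geometric series completes the proof.
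\end{proof}

\begin{lemma}\label{lem:crt}
Every $G$ and $\Theta$ admit a radius-$1$ certificate of error $24\sqrt\kappa$.
\end{lemma}

\begin{proof}
If $m=2$, each bin sees the whole configuration and accepts when $\err(n)\le1$. Let $m\ge3$, and put
\[
p=\lfloor\sqrt{3\kappa}\rfloor+1,\quad P=p+1\le4\sqrt\kappa,\quad Z=p/\Theta_{\max}.
\]
Remove a leaf $o$ from a spanning tree, leaving a tree $\mathcal T$. Give its bins moduli $p_i\in\{p,P\}$ that differ across every edge of $\mathcal T$. Choose a set $J$ of $\lceil1/\Theta_{\max}\rceil-1\le m-1$ bins of $\mathcal T$.

For each integer $L\ge0$, choose integers $b_i(L)\equiv L\pmod{p_i}$, $i\in\mathcal T$, such that each deviation $b_i(L)-LZ\Theta_i$, and also the sum of these deviations, has modulus at most $P$. To do so, treat the bins in turn, rounding down if the running sum is positive and up otherwise.

Let $\mathcal K_L$ be the set of configurations satisfying
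\begin{align*}
&n_i=b_i(L)&&(i\in\mathcal T\setminus J),\\
&n_i\in\{b_i(L),\,b_i(L)+p_i\}&&(i\in J),\\
&|n_o-LZ\Theta_o|\le2P.
\end{align*}
A bin accepts if its view occurs in some $\mathcal K_L$.

For (C1), let $L=\lfloor N/Z\rfloor$, so that $0\le N-LZ<p(|J|+1)$. Start from $b(L)$ and add $p_i$ to successive bins of $J$, as long as the total added does not exceed $N-LZ$. At most $P$ of this amount remains. Putting all other agents in $o$ gives $|n_o-LZ\Theta_o|\le2P$. All populations are non-negative for large $N$.

For (C2), let adjacent bins $i,l$ of $\mathcal T$ accept with indices $L,L'$. Both see $n_i$ and $n_l$, so $L\equiv L'\pmod{pP}$. Both $n_i-LZ\Theta_i$ and $n_i-L'Z\Theta_i$ lie in $[-P,2P]$. Since $Z\Theta_i\ge p/\kappa$,
\[
|L-L'|\le3P\kappa/p<pP.
\]
Hence all bins of $\mathcal T$ have the same index $L$. One of them sees $o$, so $n\in\mathcal K_L$. Then $|N-LZ|\le(3+|J|)P$, and
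\[
\err(n)\le2P+\Theta_{\max}(3+|J|)P\le6P.\qedhere
\]
\end{proof}

This certificate passes its information along one tree. The next one, constructed in the Appendix, spreads the information over the whole graph.

\begin{lemma}\label{lem:conn}
Let $D>2r$ and $\kappa\ge2$, and let $s$ be the vertex connectivity of $G^{2r}$. There is a radius-$r$ certificate of error $\kappa^{1/s}e^{C\sqrt{\ln\kappa}}$, where $C$ depends only on $G$ and $r$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:compile} to the certificates of Lemmas \ref{lem:crt} and \ref{lem:conn}.
\end{proof}

\begin{remark}[Small diameter]
If $D\le2r$, the accuracy need not depend on $\kappa$. Let bin $i$ accept when the intervals $[(n_l-1)/\Theta_l,(n_l+1)/\Theta_l]$, $l\in\mathcal N_r(i)$, share a point. Rounding $N\Theta$ gives (C1). Any two bins lie in a common view, so the intervals of a certified configuration intersect pairwise and hence share a point $x$. Then $|N-x|\le m$ and $\err(n)\le m+1$. Lemma \ref{lem:compile} gives accuracy $3m+5$.
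\end{remark}

\section{Asynchronous Implementation}\label{sec:async}

In the asynchronous model of \cite{JST}, agents cross an edge only when both its bins are ready. More generally, suppose that a set of \emph{available} edges is chosen before each step, possibly by an adversary who knows the history. Policy (\ref{eq:fast}) is applied on these edges, and all other flows are zero. This is possible because $f_{il}$ depends only on $n_i$ and $n_l$.

\begin{theorem}\label{thm:async}
For every schedule, every $N$ and every initial configuration, the swarm settles almost surely. Let $G_\infty$ be the graph on all bins whose edges are those available infinitely often.
\begin{enumerate}
\item[(a)] If $G_\infty$ contains a shortest-path tree of $G$ rooted at bin $1$, then (\ref{eq:rel}) holds almost surely.
\item[(b)] If $G_\infty$ is connected, then (\ref{eq:rel}) holds almost surely with $m$ in place of $3$.
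\item[(c)] If at every step each edge is available with conditional probability at least $\rho>0$, then (\ref{eq:time}) holds with $\rho\lambda$ in place of $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition on the available edges, and apply Lemma \ref{lem:drift} to the available arcs with $\delta_{il}\ge11$. Unavailable and closed arcs contribute zero, and each available open arc contributes at most $-\eta$. The expected number of steps with an available open arc is therefore at most $U_0/\eta$. Almost surely there is a time after which no such step occurs. No agent moves afterwards, and all arcs of $G_\infty$ are closed.

Part (a) follows from Lemma \ref{lem:levels}. For (b), a closed arc has $\ell_i(n_i)\le\ell_l(n_l+1)\le\ell_l(n_l)+1$. The levels then differ by at most $m-1$, so $|y_i-t|<m$.

For (c), all contributions to (\ref{eq:drift}) are non-positive. Averaging over the available edges gives both drift bounds in the proof of Theorem \ref{thm:fast} with an extra factor $\rho$. The rest of that proof is unchanged.
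\end{proof}

\section{Limits of Local Information}\label{sec:limits}

Fix a radius-$r$ policy of accuracy $E$, possibly time-varying. We first show that its resting configurations can be spliced together.

\begin{lemma}\label{lem:splice}
There are configurations $n^N$, one for each size $N\ge N_0$, with the following property. Suppose that $n$ has size at least $N_0$, and that each bin has the same view in $n$ as in some $n^N$, where $N$ may depend on the bin. Then $\err(n)\le E$.
\end{lemma}

\begin{proof}
There are countably many pairs of a time and a configuration. Hence, for each $N\ge N_0$, there is a configuration $n^N$ at which the swarm rests from some fixed time onwards with positive probability. For the view of each occupied bin $i$ in $n^N$, this forces $\sum_k(1-M_k[i,i])<\infty$.

The same series then converges for every occupied bin of $n$. Started at $n$ at a sufficiently late time, the swarm has positive probability of never moving. Definition \ref{def:acc} gives $\err(n)\le E$.
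\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that deleting a set $S$ of bins from $G^{2r}$ leaves bins $u$ and $v$ in different components. Then every radius-$r$ policy of accuracy $E$ satisfies
\[
(4E+1)^{|S|}\ge\frac{\min(\Theta_u,\Theta_v)}{\max_{i\in S}\Theta_i}.
\]
\end{theorem}

\begin{proof}
Write $\Theta_{uv}$ and $\Theta_S$ for the numerator and the denominator. Let $X$ be the component of $u$, and let $Y$ consist of the other bins outside $S$. Any two bins in one view are adjacent in $G^{2r}$, so no view meets both $X$ and $Y$.

Suppose that $n^N$ and $n^{N'}$ agree on $S$, with $N$ and $N'$ large. Let $n$ equal $n^N$ on $X\cup S$ and $n^{N'}$ on $Y$. Its size $N''$ is at least $N\Theta_u-E\ge N_0$, so $\err(n)\le E$ by Lemma \ref{lem:splice}. Comparing at $u$ and at $v$ gives
\[
|N-N''|\le2E/\Theta_u,\qquad|N'-N''|\le2E/\Theta_v.
\]
Hence at most $(4E+1)/\Theta_{uv}$ large sizes share one restriction to $S$.

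Now consider $A$ consecutive large sizes. The population of the heaviest bin of $S$ takes at most $A\Theta_S+2E+1$ values. Each value confines $N$ to an interval of length $2E/\Theta_S$, which leaves at most $4E+1$ values for each other bin of $S$. Therefore
\[
A\le(A\Theta_S+2E+1)\,(4E+1)^{|S|}/\Theta_{uv}.
\]
Divide by $A$ and let $A\to\infty$.
\end{proof}

\begin{corollary}\label{cor:exp}
Let $D>2r$, and let $s$ be the vertex connectivity of $G^{2r}$. There is a constant $C=C(G,r)$ such that, for all $\kappa\ge2$,
\[
\tfrac14(\kappa^{1/s}-1)\le E^\star(G,r,\kappa)\le\kappa^{1/s}e^{C\sqrt{\ln\kappa}}.
\]
For a path with at least four bins,
\[
\tfrac14(\sqrt\kappa-1)\le E^\star(G,1,\kappa)\le74\sqrt\kappa.
\]
\end{corollary}

\begin{proof}
The graph $G^{2r}$ is not complete, so it has a separator of size $s$. Give weight $\kappa$ to two separated bins and weight $1$ to all others, and apply Theorem \ref{thm:lower}. On a path with $r=1$, two adjacent interior bins form a separator. The upper bounds are Theorem \ref{thm:upper}.
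\end{proof}

The factor $e^{C\sqrt{\ln\kappa}}$ cannot always be replaced by a constant.

\begin{proposition}
Let $G$ be the cycle on nine bins and let $r=1$, so that $s=4$. Then $E^\star(G,1,\kappa)/\kappa^{1/4}\to\infty$ as $\kappa\to\infty$.
\end{proposition}

\begin{proof}
Give weight $\kappa\ge2$ to bins $1,4,7$ and weight $1$ to the others. Heavy bins have $\Theta_i\ge1/6$, and light bins have $\Theta_i\le1/(3\kappa)$. Take a policy whose accuracy, rounded up, is the integer $E\ge1$. Consider $n^N$ for the sizes $N_a=N^*+25Ea$, where $a=0,\dots,\lfloor\kappa\rfloor$ and $N^*$ is large. Each light population takes at most $12E$ values.

Form a tripartite graph whose vertex classes are the values taken on the pairs $\{2,3\}$, $\{5,6\}$ and $\{8,9\}$. It has $O(E^2)$ vertices. For each $a$, insert the triangle given by $n^{N_a}$.

Suppose that edges from the triangles $a$, $b$ and $c$ form a triangle. Use its vertices as the light populations. Take each heavy population from the configuration that supplied the edge between its two neighbouring pairs. Every view contains exactly one heavy bin and agrees with the configuration used for that bin, so Lemma \ref{lem:splice} applies. Each of $N_a,N_b,N_c$ is then within $12E$ of the size of the spliced configuration. This forces $a=b=c$.

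Thus the graph has at least $\kappa$ triangles, and each edge lies in exactly one. By the Ruzsa--Szemer\'edi theorem \cite{RS}, a graph on $\nu$ vertices with the latter property has $o(\nu^2)$ edges. Hence $\kappa=o(E^4)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

This paper strengthened the convergence guarantee of \cite{JST} from probability vectors to the actual swarm. On a fixed connected graph, exact local counts let memoryless agents stop in finite time, with a relative error of the order forced by their indivisibility. For large swarms, the exponent of the best worst-case absolute error is determined by the connectivity of $G^{2r}$.

Two questions remain open. One is whether the accuracy of Theorem \ref{thm:upper} can be reached in time polynomial in $m$, $\kappa$ and $\ln N$. The other is what can be guaranteed when the counts are noisy.

\section*{Appendix}

\subsection{The Drift Estimates}

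\begin{proof}[Proof of Lemma \ref{lem:drift}]
By (\ref{eq:p1}), $|\phi_i(\lceil x\rceil)-x/\theta_i-1|\le5/4$. In the definition of $U$, the terms $x/\theta_i$ integrate to $V/2$ in total, and the constant $1$ integrates to zero. Hence
\[
\Big|U-2W-\frac V2\Big|\le\frac54\sum_i\theta_i|y_i-t|\le\frac54\sqrt{WV}\le\frac V4+2W.
\]
Together with $V\le\sum_in_i^2\le N^2$, this proves the first claim.

For the drift, fix a bin $i$. The function $F(h)=\sum_{a=1}^h\phi_i(a)$ is convex. If $A$ agents arrive and $B$ leave, then $F(n_i+A-B)-F(n_i)$ is at most
\begin{align*}
&[F(n_i+A)-F(n_i)]+[F(n_i-B)-F(n_i)]\\
&\qquad=A\phi_i(n_i+1)-B\phi_i(n_i)+R^{\rm in}+R^{\rm out},
\end{align*}
where
\begin{align*}
R^{\rm in}&=\sum_{a=0}^{A-1}[\phi_i(n_i+1+a)-\phi_i(n_i+1)],\\
R^{\rm out}&=\sum_{a=0}^{B-1}[\phi_i(n_i)-\phi_i(n_i-a)].
\end{align*}
Summed over the bins, the linear terms have expectation $-\sum f_{il}g_{il}$.

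Write $A=X+X'$, where $X$ counts the arrivals along arcs of $\mathcal S$. Use the first bound of (\ref{eq:p2}) for $a<X'$ and the second for the remaining terms. This gives
\[
R^{\rm in}\le\frac34X'(X'-1)+\frac32X+\frac{XX'+X(X-1)/2}{\theta_i}.
\]
Let $x=\Ex X$ and $x'=\Ex X'$. The agents are independent, and each contributes to at most one of the two counts. Therefore $\Ex[X(X-1)]\le x^2$, $\Ex[X'(X'-1)]\le x'^2$ and $\Ex[XX']\le xx'$. Using $2xx'\le x^2+x'^2$ and $\theta_i\ge1$, we obtain
\[
\Ex R^{\rm in}\le\tfrac32x+x^2/\theta_i+\tfrac54x'^2.
\]
By Cauchy--Schwarz,
\[
\frac{x^2}{\theta_i}\le\frac1{64}\sum_{l:(l,i)\in\mathcal S}c_{li}\delta_{li}^2,\qquad
x'^2\le\Delta\sum_{l:(l,i)\notin\mathcal S}f_{li}^2.
\]
The same argument bounds $\Ex R^{\rm out}$ in terms of the outgoing arcs.

Each arc is counted once at each end. An arc outside $\mathcal S$ thus contributes at most $-f_{il}g_{il}+\frac52\Delta f_{il}^2$. An arc in $\mathcal S$ contributes at most $-f_{il}(g_{il}-3)+c_{il}\delta_{il}^2/32$. For such an arc, (\ref{eq:p3}) gives $g_{il}-3\ge\delta_{il}/2$, so its contribution is at most $-c_{il}\delta_{il}^2/32$.
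\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hit}]
Let $U_k$ be the value at time $k$, and let $\tau$ be the hitting time. By induction, $\Ex[U_k\mathbf 1_{\{\tau>k\}}]\le(1-a)^kU_0$. Hence $\mathrm{Prob}(\tau>k)\le\min\{1,(1-a)^kU_0/U^*\}$. Bound the first $\lceil a^{-1}\ln^+(U_0/U^*)\rceil$ of these probabilities by one. The rest sum to at most $1/a$.
\end{proof}

\subsection{The Certificate of Lemma \ref{lem:conn}}

Here all constants depend only on $G$ and $r$. We use the following theorem of Lov\'asz, Saks and Schrijver \cite{LSS}, in the integer form established in \cite[proof of Theorem 3]{VC}.

\emph{If a graph on $\nu>s$ vertices is $s$-connected, then its vertices can be assigned vectors $w_v\in\mathbb Z^{\nu-s}$ such that any $\nu-s$ of them are linearly independent and distinct non-adjacent vertices have orthogonal vectors.}

It allows a bin to relay $s$ digits while storing only about one.

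\begin{lemma}\label{lem:eq}
Let $q\ge2$ and $B\ge0$ be integers. For $0\le j<B$, let $I_j$ be a set of bins containing bin $1$, and let each $i\in I_j$ hold an input $z_i^j\in\{0,\dots,q-1\}^s$. There are a label set of size
\[
\Lambda\le C(B+1)q^2(Cq)^B
\]
and a test for each bin $i$, reading only the inputs and labels in $\mathcal N_r(i)$, with the following property. Some labelling of bins $2,\dots,m$ passes all tests if and only if $z_i^j=z_1^j$ for all $j$ and all $i\in I_j$.
\end{lemma}

\begin{proof}
For a set $I$ of bins, form a graph with $s$ copies of each bin in $I$ and one copy of each other bin. Join two copies when their bins are equal or adjacent in $G^{2r}$. Deleting fewer than $s$ vertices removes all the copies of fewer than $s$ bins, so this graph is $s$-connected. Take the vectors $w_v$ above, and set
\[
\Gamma_I(x)=\Big\|\sum_vx_vw_v\Big\|^2.
\]
The zeros of $\Gamma_I$ form a rational subspace of dimension $s$. By linear independence, a zero with $s$ vanishing coordinates is the zero vector. Let the columns of an integer matrix $A_I$ be a basis of this subspace. For $i\in I$, the $s$ rows belonging to bin $i$ then form an invertible matrix $A_{I,i}$.

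By orthogonality, each monomial of $\Gamma_I$ involves bins at distance at most $2r$. Assign it to a bin whose view contains them. There are finitely many sets $I$, so all coefficients and matrix entries are bounded by a constant.

For each $j$, define a vector $x^j$ as follows. At $i\in I_j$, its coordinates are $A_{I_j,i}z_i^j$. At $i\notin I_j$, its single coordinate is an integer of modulus at most $Cq$ stored in the label of $i$. Let $e_i$ be the sum, over all $j$, of the monomials of $\Gamma_{I_j}(x^j)$ assigned to bin $i$.

The label of each $i\ne1$ also stores an integer $\sigma_i$ with $|\sigma_i|\le CBq^2$, and we put $\sigma_1=0$. This gives the stated number of labels. Fix a spanning tree of $G$ rooted at bin $1$. Bin $i$ tests whether
\[
\sigma_i=e_i+\sum_{l\text{ child of }i}\sigma_l.
\]

If all tests pass, adding them gives $\sum_j\Gamma_{I_j}(x^j)=0$. Each term is non-negative, so $x^j=A_{I_j}z^j$ for some $z^j\in\mathbb R^s$. Invertibility gives $z_i^j=z^j$ for all $i\in I_j$.

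Conversely, suppose that the inputs agree. Take $x^j=A_{I_j}z_1^j$, and let $\sigma_i$ be the sum of the $e_l$ over the subtree of $i$. These values lie in the permitted ranges and pass all tests.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conn}]
Put $q=\lceil e^{\sqrt{\ln\kappa}}\rceil$ and $Q=q^s$. Identify base-$Q$ digits with elements of $\{0,\dots,q-1\}^s$. Let
\[
j_i=\lfloor\log_Q(\Theta_1/\Theta_i)\rfloor,\quad B=\max_ij_i,\quad I_j=\{i:j_i\le j\}.
\]
Take $\Lambda$ from Lemma \ref{lem:eq}, and set
\[
K=2(m+1)Q,\quad R=K\Lambda,\quad Z=R/\Theta_1.
\]
Then $R_i:=Q^{j_i}Z\Theta_i$ lies in $(R/Q,R]$. Since $q^B\le\kappa^{1/s}$ and $B\le\sqrt{\ln\kappa}$,
\begin{equation}\label{eq:R}
R\le\kappa^{1/s}e^{C\sqrt{\ln\kappa}}.
\end{equation}

\emph{Decoding a population.} Let $L_1=\lfloor n_1/R\rfloor$. For $i\ne1$, use a fixed bijection to read $n_i\bmod R$ as a label together with a residue modulo $K$. Let $L_i\ge0$ be an integer with that residue such that
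\[
|n_i-L_iR_i|\le(m+1)R.
\]
There is at most one, because $KR_i>2(m+1)R$. If there is none, decoding fails. Otherwise, for every bin $i$, expand in base $Q$:
\[
L_iQ^{j_i}=h_iQ^B+\sum_{j=j_i}^{B-1}z_i^jQ^j.
\]
A bin accepts if all populations in its view decode, their values $h_l$ agree, and its test from Lemma \ref{lem:eq} passes.

\emph{Condition (C2).} In a certified configuration all $h_i$ agree, and $z_i^j=z_1^j$ for $j_i\le j<B$. Hence $L_i=\lfloor L_1/Q^{j_i}\rfloor$, and so $0\le L_1Z\Theta_i-L_iR_i\le R$. It follows that $|n_i-L_1Z\Theta_i|\le(m+2)R$ for every $i$. Summing gives $|N-L_1Z|\le m(m+2)R$, and therefore
\[
\err(n)\le(m+1)(m+2)R.
\]
By (\ref{eq:R}), this has the required form.

\emph{Condition (C1).} Given a large $N$, put $L_1=\lfloor N/Z\rfloor$ and $L_i=\lfloor L_1/Q^{j_i}\rfloor$. Then $0\le N\Theta_i-L_iR_i<R$. The digits agree, so Lemma \ref{lem:eq} provides labels that pass. Together with the $L_i$, these prescribe the residues of $n_2,\dots,n_m$ modulo $R$.

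Choose $n_1\in[L_1R,(L_1+1)R)$ so that the residues of all bins sum to $N$ modulo $R$. This population is within $R$ of $N\Theta_1$. For $i\ge3$, choose $n_i$ within $R$ of $N\Theta_i$ and with its prescribed residue. Finally, let $n_2=N-\sum_{i\ne2}n_i$. It has its prescribed residue and lies within $(m-1)R$ of $N\Theta_2$.

All populations are non-negative for large $N$, and $|n_i-L_iR_i|\le mR$ for every $i$. Each population thus decodes as intended, and all bins accept.
\end{proof}

\end{document}
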